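# Bilinear Control Koopman Models Are Biased but Generically Lossless

Claude

*Autonomous unpublished manuscript*

**Abstract**—Regressing the Koopman operator of a sampled control-affine plant on input-affine features leaves a bias that more data cannot remove. We show that the discarded nonlinear input terms can generically be recomputed from the bilinear model itself. The plant has Sobolev smoothness $s>3+d/2$ on a compact trapping region in $\mathbb R^d$, $d\ge2$, and its $m$ box-constrained inputs are held over an arbitrary fixed sampling period. Its generators satisfy an exact linear commutator equation whose coefficients are the biased operators. For an open and dense set of pairs of plant and input density, this equation determines the plant up to a scalar. The bilinear model then determines it completely, with Lipschitz stability in $H^{-1}$ among plants of bounded norm. For these plants, one eigenvalue problem, one line search and a fixed number of projected ridge regressions recover the vector fields from $n$ snapshots at the rate $n^{-s/(2s+2+d)}$, under Gaussian noise on the successor states. The exponent is minimax optimal and independent of $m$. In contrast, regression with any fixed state-input kernel has worst-case prediction error at least of order $n^{-(s+1)/(d+m)}$, even without noise.

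**Index Terms**—Koopman operators, sampled-data systems, system identification, kernel methods, minimax rates.

## I. Introduction

Koopman methods replace a nonlinear system by linear operators acting on observables. For a control-affine plant this is especially attractive in continuous time, where the Koopman generator is affine in the input. Data usually arrive as snapshots, however, and sampling destroys the affine structure [2].

*Koopman models of sampled control systems:* Bevanda et al. [1] learn the operator $y\mapsto y\circ F$ of the sampled map $F(x,u)$ by control Koopman operator regression (cKOR). They ask whether nonlinear input terms can be avoided in infinite dimensions, and they aim to escape the curse of input dimensionality. Their framework offers two options. A control-affine kernel gives a bilinear model, which is biased. The error bounds for related bilinear surrogates likewise contain a time-discretization term [3]–[5]. A universal product kernel removes the bias (see also [6], [7]), but it regresses functions of all state and input variables.

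*Continuous-time identification from snapshots:* The plant itself consists of functions of the state alone, so one may try to learn it directly. Operator logarithms [8] do this below a critical sampling period, beyond which autonomous systems can alias [9]. For autonomous $s$-smooth fields, Schötz [10] obtains the rate $n^{-s/(2s+2+d)}$ by letting the sampling period tend to zero. Matching lower bounds are given in [11].

**Table I.** Approaches at a fixed sampling period.

| Approach | Error bound vanishes with data | Effect of $m$ on the exponent |
|---|---|---|
| Bilinear surrogates [1], [3]–[5] | no | not applicable |
| Universal product kernel [1] | no representation bias | exponent tends to $0$ (Theorem 5) |
| ODE estimator [10] | no | no inputs |
| This paper, generic plants | yes | none |

*Approach:* Let $L_i$ be the generators of the drift and control fields, and let $B_i$ be the input moments of the Koopman operator, which are what bilinear regression learns. At every sampling period,
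$$\textstyle\sum_{i=0}^m (L_iB_i-B_iL_i)=0 .$$
We read this as a linear equation for the unknown fields. Averaging over inputs turns it into an equation of Fredholm type, and perturbation arguments show that its solutions generically form a line.

Hansen and Scheinkman [12] used the commutation of a generator with its semigroup to estimate uncontrolled Markov processes. Our compactness lemma is a relative of velocity averaging [13]. The passage from Fredholm estimates to generic stability follows a strategy familiar from geometric inverse problems [14].

*Contribution:* The setting is that of Section II: a sufficiently smooth plant on a trapping region, with $d\ge 2$ and any fixed sampling period.

1. For an open and dense set of plants and input densities, the bilinear model stably determines the continuous-time plant (Theorems 1 and 2). An eigenvalue problem and a line search remove the bias (Proposition 1).
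2. These plants can be learned without an initial guess, with an exponent independent of $m$. Under Gaussian noise the exponent is optimal and equals that of fast sampling (Theorems 3 and 4).
3. Every fixed kernel suffers the curse of input dimensionality (Theorem 5).

Nonlinear input terms are thus necessary for exact lifted prediction, but generically they carry no additional information.

*Notation:* Let $\Omega\subset\mathbb R^d$, $d\ge2$, be bounded, open and connected, with smooth boundary. Put $\mathbb X=\overline\Omega$ and $\mathbb U=[-1,1]^m$. The norm of $H^r(\Omega)$ is $\|\cdot\|_r$, with $H^{-1}=(H^1_0)^*$. We fix $s>3+d/2$, so that $H^s$ is a reproducing kernel Hilbert space compactly embedded in $C^3(\mathbb X)$. With $\alpha=s/(s+1)$ and $j\le3$, we use the interpolation inequalities
$$\|h\|_0\le C\|h\|_{-1}^{\alpha}\|h\|_s^{1-\alpha},\qquad \|h\|_{C^j}\le C\|h\|_0^{1-\frac{j+d/2}{s}}\|h\|_s^{\frac{j+d/2}{s}}.\tag{1}$$
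Constants never depend on $n$. They may depend on the other fixed quantities, including $m$ and the reference plant.

*Organization:* Section II states the problem. Section III studies the commutator equation, and Section IV inverts the bilinear model. Section V treats finite data, and Section VI gives lower bounds. Section VII concludes. The Appendix contains a genericity proof.

## II. Preliminaries and Problem Statement

### A. Sampled Plants

A *plant* is a tuple $g=(g_0,\dots,g_m)$ of $H^s$ vector fields, with dynamics
$$\dot x=g^u(x):=\textstyle\sum_{i=0}^m u_ig_i(x),\qquad u\in\mathbb U,\quad u_0:=1 .$$
It is *admissible* if $g^u\cdot\mathsf n\le0$ on $\partial\Omega$ for all $u$, where $\mathsf n$ is the outer normal. It is *strictly admissible* if the inequality is strict. Admissible plants leave $\mathbb X$ and $\Omega$ forward invariant. Those with $\|g\|_s\le R$ form a convex, $L^2$-compact set $\mathcal C_R$.

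Sampling $g$ with period $T$ is the same as sampling $Tg$ with period one. No smallness is assumed anywhere, so we set $T=1$. Let $\Phi_t(x,u)$ be the flow under a constant input, and let $F=F_g=\Phi_1$. The derivative of $g\mapsto F_g$ is
$$F_g'[h]=\int_0^1D_x\Phi_1\,(D_x\Phi_t)^{-1}h^u(\Phi_t)\,dt.\tag{2}$$
Since $D_x\Phi_t\,g^u(x)=g^u(\Phi_t)$, we have $F_g'[g]=g^u(F)$.

For $g,g+h\in\mathcal C_R$, put $J=\int_0^1|h(\Phi_t)|\,dt$. Grönwall's inequality and a change of variables give
$$|F_{g+h}-F_g|\le CJ,\quad |F_{g+h}-F_g-F'_g[h]|\le C\|h\|_{C^1}J,\quad \|J\|_{L^2}\le C\|h\|_0.\tag{3}$$
The first and last bounds also hold for measurable input signals on any fixed horizon. An $L^2$ error in the plant therefore bounds the mean-square prediction error uniformly over controls.

### B. Bilinear Regression

An *input density* is a continuous, strictly positive probability density $\rho$ on $\mathbb U$. Define
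$$B_iy(x)=\int_{\mathbb U}u_i\,y(F(x,u))\,\rho(u)\,du,\qquad i=0,\dots,m,$$
and $\Sigma_{ij}=\int u_iu_j\rho\,du$. If inputs are drawn from $\rho$ independently of the states, the $L^2$ projection of $y\circ F$ onto input-affine functions is $\sum_{i,j}u_i(\Sigma^{-1})_{ij}B_jy(x)$. This is the population target of cKOR with the control-affine kernel [1].

We call $B_g=(B_0,\dots,B_m)$ the *bilinear model* and use the norm $\|B\|=\max_i\|B_i\|_{H^s\to L^2}$. For $g,\tilde g\in\mathcal C_R$, (3) gives
$$\|B_{\tilde g}-B_g\|\le C\|F_{\tilde g}-F_g\|_{L^2}\le C\|\tilde g-g\|_0.\tag{4}$$

The bilinear model is biased whenever $F$ depends on $u$. Indeed, if a component of $F$ and its square are both affine in $u$, that component is constant in $u$.

### C. Problem Statement

We ask whether $B_g$ determines $g$ stably, how to compute $g$ from it, and how fast $g$ can be learned from snapshots.

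## III. The Commutator Equation

### A. An Exact Identity

For a tuple $B$ of bounded operators $H^s\to L^2$, a polynomial $y$ and a tuple of fields $h$, set
$$\mathcal M_B^yh=\sum_{i=0}^m\big(h_i\cdot\nabla B_iy-B_i(h_i\cdot\nabla y)\big).$$
Let $\mathcal M_B$ stack these expressions over the monomials $y$ of degree at most $k$. For $B=B_g$ we write $\mathcal M_{g,\rho}$. We also define
$$\mathcal N_gh(x,u)=D_xF(x,u)\,h^u(x)-h^u(F(x,u)).$$

**Lemma 1.** *There is $C_0$, independent of $B$ and $h$, such that $\|\mathcal M_Bh\|_{-1}\le C_0\|B\|\|h\|_s$. For admissible $g$,*
$$\mathcal M^y_{g,\rho}h=\int_{\mathbb U}\nabla y(F)\cdot\mathcal N_gh\;\rho\,du,\qquad \mathcal M_{g,\rho}\,g=0.\tag{5}$$

*Proof:* Multiplication by a $C^1$ function is bounded on $H^{-1}$, and multiplication by a polynomial is bounded on $H^s$. This gives the bound. The formula is the chain rule, and $\mathcal N_gg=0$ because a flow preserves its own vector field. ∎

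**Definition 1.** A strictly admissible plant $g^*$ and an input density $\rho^*$ form a *nondegenerate pair* if there are $k$ and $C$ such that
$$\inf_{c\in\mathbb R}\|h-cg\|_{-1}\le C\|\mathcal M_{g,\rho}h\|_{-1}\qquad\text{for all }h\in H^s\tag{6}$$
and for all $(g,\rho)$ in a $C^3\times C^0$ neighborhood of $(g^*,\rho^*)$.

Nondegeneracy is an open property, and any larger $k$ also works. To prove density we separate the roles of the plant and the input density.

**Definition 2.** A strictly admissible plant is *regular* if:

- **(A)** for every $x\in\mathbb X$ and $\xi\ne0$, we have $\xi^\top(D_xF)^{-1}D_uF\neq0$ for almost every $u$;
- **(B)** the only $L^2$ solutions of $\mathcal N_gh=0$ are the constant multiples of $g$.

Condition (A) is a discrete-time accessibility condition, cf. [15]. Let $F_w(x)$ be the state reached under an input word $w\in\mathbb U^r$. Under (A), almost every further input raises the rank of $D_wF_w(x)$ until it is full. By Fubini's theorem,
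$$\operatorname{rank}D_wF_w(x)=d\quad\text{for every }x\in\mathbb X\text{ and almost every }w\in\mathbb U^d.\tag{7}$$

### B. Compactness from Input Averaging

An *$r$-step average* is an operator
$$Sf(x)=\int_{\mathbb U^r}\kappa(x,w)f(F_w(x))\,dw,$$
where the matrix weight $\kappa$ and its derivative $D_x\kappa$ are continuous. It is bounded on $L^2$ by a change of variables.

Every $f\in H^{-1}$ can be written as $f^0+\sum_l\partial_lf^l$, with $f^l\in L^2$ depending linearly and boundedly on $f$. The chain rule gives
$$S\partial_l=\textstyle\sum_a\partial_aS_{al}-S_l,\tag{8}$$
where $S_{al}$ and $S_l$ have the continuous weights $\kappa_{al}=\kappa\,[(D_xF_w)^{-1}]_{al}$ and $\sum_a\partial_a\kappa_{al}$. Hence $S$ is also bounded on $H^{-1}$.

By (5), $\mathcal M_{g,\rho}h$ equals $M(x)h(x)$ minus a one-step average of $h$, where
$$M(x)c=\Big(\int\nabla y(F)\cdot D_xF\,c^u\,\rho\,du\Big)_y,\qquad c\in\mathbb R^{d\times(m+1)}.$$
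Thus $\mathcal M_{g,\rho}$ extends to a bounded operator on $L^2$ and on $H^{-1}$.

**Lemma 2.** *Let $g$ be strictly admissible and satisfy (A). Let $S_n$ be $d$-step averages for plants converging to $g$ in $C^3$, with weights $\kappa_n$ such that $\kappa_n$ and $D_x\kappa_n$ converge uniformly. If $f_n\rightharpoonup0$ in $L^2$ or in $H^{-1}$, then $S_nf_n\to0$ in the norm of the same space.*

*Proof:* By (8) it suffices to treat $L^2$ and continuous, uniformly convergent weights. Let $Z$ be the closed set of pairs $(x,w)$ at which (7) fails or $w\in\partial\mathbb U^d$. Its $x$-slices are null. By compactness, given $\epsilon>0$, all slices of a sufficiently small neighborhood of $Z$ have measure at most $\epsilon$. Take a continuous $0\le\chi\le1$ supported in this neighborhood and equal to one near $Z$.

By Cauchy–Schwarz in $w$, the operator with weight $\chi\kappa_n$ has norm at most $C\sqrt\epsilon$. Near each point of the support of $1-\chi$, some $d$ coordinates of $w$ can be replaced by the coordinates of $F_w(x)$. This holds for the limit plant and for all large $n$. A partition of unity and this change of variables express the remaining operator through integral kernels on $\mathbb X\times\mathbb X$ that converge uniformly. These operators converge in norm to a compact operator. Hence $\limsup\|S_nf_n\|_0\le C\sqrt\epsilon$. ∎

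**Lemma 3.** *Let $g$ be strictly admissible and satisfy (A). Let $\mathcal A$ be either $\mathcal N_g$ on $L^2$, or $\mathcal M_{g,\rho}$ on $L^2$ or $H^{-1}$. In the latter case assume that $M(x)$ is injective for all $x\in\mathbb X$.*

1. *Let $\mathcal A_n$ belong to pairs converging to $(g,\rho)$ in $C^3\times C^0$. If $h_n\rightharpoonup h$ and $\mathcal A_nh_n$ converges in norm, then $h_n\to h$ and $\mathcal A_nh_n\to\mathcal Ah$ in norm.*
2. *The kernel of $\mathcal A$ is finite-dimensional and its range is closed. If $P$ is the orthogonal projection onto the kernel, the operators $\mathcal A'$ of all nearby pairs satisfy*
$$\|h\|\le C(\|\mathcal A'h\|+\|Ph\|).\tag{9}$$
3. *The kernels of $\mathcal M_{g,\rho}$ in $L^2$ and $H^{-1}$ coincide.*

*Proof:* For $\mathcal M$, let $\mathcal R$ be multiplication by $(M^\top M)^{-1}M^\top$. For $\mathcal N$, let
$$(\mathcal R\varphi)_i=\textstyle\sum_j(\Sigma^{-1})_{ij}\int u_j(D_xF)^{-1}\varphi\,\rho\,du.\tag{10}$$
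In both cases $\mathcal R\mathcal A=I-S$ for a one-step average $S$. Therefore
$$h=S^dh+(I+S+\dots+S^{d-1})\mathcal R\mathcal Ah .$$
The same identity holds for $\mathcal A_n$ and $h_n$ when $n$ is large. All operators involved are uniformly bounded and converge strongly, as one checks on smooth functions. Lemma 2, applied to $h_n-h$, shows that the right side converges in norm. This proves 1).

By 1), the unit ball of the kernel is compact. If (9) failed, 1) would produce a unit vector in the kernel with $Ph=0$. The closed range follows from (9).

For 3), $I-S^d$ is Fredholm of index zero on both spaces. As $L^2$ is dense in $H^{-1}$, its cokernel on $H^{-1}$ is no larger than on $L^2$. The same is then true of its kernel, so the two kernels agree. They contain the kernel of $\mathcal M_{g,\rho}$. ∎

By (9), $P$ is injective on $\ker\mathcal A'$. Small perturbations therefore cannot increase the dimension of the kernel.

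### C. Genericity

**Theorem 1 (Generic nondegeneracy).** *Regular plants are $H^s$-dense among strictly admissible plants. Each regular plant forms a nondegenerate pair with an open and dense set of input densities. Consequently, nondegenerate pairs are open and dense in the $H^s\times C^0$ topology.*

*Proof:* The first assertion is proved in the Appendix. Fix a regular $g$ and a nonempty open set $\mathcal O$ of positive continuous functions on $\mathbb U$. Normalization can be ignored because $\mathcal M_\rho:=\mathcal M_{g,\rho}$ is linear in $\rho$. By (A), $D_uF(x,\cdot)\neq0$ almost everywhere, so every level set of $F(x,\cdot)$ is null.

*Injectivity of $M$.* Put $N=d(m+2)$ and $k_0=2N-1$, and take $k=k_0$. Fix $x$ and a unit $c$. There are $N$ inputs with $c^u\ne0$ and distinct values of $F(x,u)$. Polynomials of degree $k_0$ can have arbitrary gradients at $N$ distinct points. Concentrating $\rho$ near each of these inputs shows that the linear map $\rho\mapsto M_\rho(x)c$ has rank at least $N$.

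By compactness, there is one finite-dimensional space $V\subset C^0(\mathbb U)$ on which this rank bound holds for all $(x,c)$. Fix $\rho\in\mathcal O$. The set
$$\{(v,x,c):v\in V,\ |c|=1,\ M_{\rho+v}(x)c=0\}$$
lies locally in $C^1$ submanifolds of codimension $N$. Since $(x,c)$ ranges over dimension $N-1$, the projection of this set to $V$ is null. After shrinking $\mathcal O$, we may therefore assume that $M_\rho(x)$ is injective for all $\rho\in\mathcal O$ and all $x$.

*The kernel.* Choose $\rho\in\mathcal O$ and $k\ge k_0$ minimizing the dimension of the $L^2$ kernel $E$ of $\mathcal M_\rho$. For all nearby densities, the kernel has the same dimension and does not change when $k$ increases.

Fix $h\in E$ and a continuous function $v$ on $\mathbb U$. For small $\theta$ there is $h_\theta\in\ker\mathcal M_{\rho+\theta v}$ with $Ph_\theta=h$. Then $f_\theta=(h-h_\theta)/\theta$ satisfies $\mathcal M^y_{\rho+\theta v}f_\theta=\mathcal M^y_vh$ for every polynomial $y$. By (9), $\|f_\theta\|_0\le C\|v\|_{L^1}$.

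Take weak limits, first as $\theta\to0$ and then as $v$ approximates the point mass at a given $u^*$. The map $u\mapsto\mathcal N_gh(\cdot,u)$ is continuous into $L^2$. We obtain $f\in L^2$ with
$$\int\nabla y(F)\cdot\mathcal N_gf\,\rho\,du=\nabla y(F(x,u^*))\cdot\mathcal N_gh(x,u^*).$$
For almost every $x$, this holds for all polynomials and hence for all $y\in C^1$.

Insert $y=\epsilon\,\omega((\cdot-F(x,u^*))/\epsilon)$, where $\omega\in C_c^\infty(\mathbb R^d)$ has an arbitrary gradient at zero. As $\epsilon\to0$, the left side tends to zero by dominated convergence, because level sets are null. The right side does not change. Thus $\mathcal N_gh=0$, and (B) gives $E=\mathbb Rg$.

By Lemma 3, the kernel in $H^{-1}$ is also $\mathbb Rg$. For a nearby pair $(g',\rho')$, apply (9) to $h-cg'$, with $c$ chosen so that $P(h-cg')=0$. Since $\mathcal M_{g',\rho'}g'=0$, this gives (6). ∎

**Remark 1.** Some plants must be excluded. For a controllable linear plant with a non-scalar state matrix $A$, the fields $h^u=Ag^u$ form a second solution of $\mathcal N_gh=0$. Theorem 1 also makes no claim about a prescribed density, such as the uniform one. The density need not be that of the experiment, however. Weighting samples by $\rho/\rho_{\rm data}$ gives the population regression for $\rho$.

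## IV. Recovering the Plant from Its Bilinear Model

### A. Stability

**Theorem 2 (Losslessness).** *Let $(g^*,\rho)$ be nondegenerate and let $R>0$. There are a constant $C$ and a $C^3$ neighborhood $\mathcal V$ of $g^*$ such that*
$$\|\tilde g-g\|_{-1}\le C\,\|B_{\tilde g}-B_g\|\qquad\text{for all }g\in\mathcal V,\ \tilde g\in\mathcal C_R.\tag{11}$$
*In particular, no other admissible plant has the same bilinear model as $g^*$.*

*Proof:* Suppose not. Then there are $g^{(n)}\to g^*$ in $C^3$ and $\tilde g^{(n)}\in\mathcal C_R$ such that $\delta_n=\|\tilde g^{(n)}-g^{(n)}\|_{-1}>0$, while the two bilinear models differ by $o(\delta_n)$. Write $g=g^*$.

Each plant solves its own commutator equation, and $\mathcal M_B$ is linear in $B$. Lemma 1 thus gives $\|\mathcal M_{g^{(n)},\rho}\,\tilde g^{(n)}\|_{-1}=o(\delta_n)$. By (6), along a subsequence,
$$h^{(n)}:=(\tilde g^{(n)}-g^{(n)})/\delta_n\to cg\ \text{ in }H^{-1},\qquad c\ne0,\qquad\delta_n\to\delta .$$
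By compact embedding, $\tilde g^{(n)}\to ag$ in $C^3$, where $a=1+c\delta$. Admissibility forces $a\ge0$.

*Case $\delta>0$.* Then $a\ne1$ and $B_{ag}=B_g$. Put $\mathbb X_t=\Phi_t(\mathbb X\times\mathbb U)$. A nonnegative observable is annihilated by the operator $B_0$ of $ag$ exactly when it vanishes on $\mathbb X_a$. Hence $\mathbb X_a=\mathbb X_1$. But strict admissibility gives $\mathbb X_{t'}\subset\operatorname{int}\mathbb X_t$ for $t'>t\ge0$, and a nonempty compact set is not open.

*Case $\delta=0$.* Take a smooth $y$ and $\varphi\in C_c^\infty(\Omega)$. Integrate (2) along the segment from $g^{(n)}$ to $\tilde g^{(n)}$ and substitute $x'=\Phi_t(x,u)$. This gives
$$\delta_n^{-1}\big\langle(\tilde B_0^{(n)}-B_0^{(n)})y,\varphi\big\rangle=\langle h^{(n)},\psi_n\rangle .$$
The functions $\psi_n$ have compact support in $\Omega$. They converge in $C^1$, because the whole segment converges to $g$ in $C^3$. Passing to the limit and using $F'_g[g]=g^u(F)$, we get
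$$\int\nabla y(F)\cdot g^u(F)\,\rho\,du=0\quad\text{on }\mathbb X.\tag{12}$$

Let $(x^*,u^*)$ maximize $e_1\cdot F$ over $\mathbb X\times\mathbb U$. The gradient $\nabla_x(e_1\cdot F)$ never vanishes. So $x^*\in\partial\Omega$, and at every maximizer $(x^*,u)$ this gradient is a positive multiple of $\mathsf n$. At these points,
$$e_1\cdot g^u(F)=\nabla_x(e_1\cdot F)\cdot g^u(x^*)<0 .$$
Take $y(x)=\exp(\lambda e_1\cdot x)$. As $\lambda\to\infty$, the normalized weight $y(F(x^*,u))\rho(u)$ concentrates on the maximizers. The integral in (12) is then negative at $x^*$, a contradiction. ∎

The competitor $\tilde g$ need not be close to $g$. Taking $\tilde g=g+\theta h$, using (4) and letting $\theta\to0$, we also obtain
$$\|h\|_{-1}\le C\|F_g'[h]\|_{L^2}\qquad(h\in H^s),\tag{13}$$
uniformly over $H^s$-bounded plants $g$ that are $C^3$-close to $g^*$.

### B. Removing the Bias

**Algorithm 1: Debiasing a bilinear model.**

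*Input:* an estimate $\widehat B$, an error level $\eta$, and $R,k,\rho$.

1. Find $\hat h$ minimizing $\|\mathcal M_{\widehat B}h\|_{-1}^2+C_0^2\eta^2\|h\|_s^2$ subject to $\|h\|_0=1$. This is a symmetric generalized eigenvalue problem.
2. Find $\hat c$ minimizing $\|B_{c\hat h}-\widehat B\|$ over the interval $\{c:c\hat h\in\mathcal C_{2R}\}$.

*Return:* $\hat g=\hat c\hat h$.

**Proposition 1.** *Let $(g^*,\rho)$ be nondegenerate with degree $k$, and let $g\in\mathcal C_R$ be sufficiently $C^3$-close to $g^*$. If $\|\widehat B-B_g\|\le\eta$ and $\eta>0$ is small enough, then, uniformly in $g$,*
$$\|\hat g-g\|_0\le C\eta^{s/(s+1)}.$$

*Proof:* Compare $\hat h$ with $g/\|g\|_0$ in Step 1. Lemma 1 gives
$$\|\hat h\|_s\le\sqrt2R/\|g\|_0,\qquad\|\mathcal M_{g,\rho}\hat h\|_{-1}\le C\eta .$$
By (6) and (1), $\|\hat h-ag\|_0\le C\eta^\alpha$ for some $a$, and therefore $|a|\|g\|_0=1+O(\eta^\alpha)$. Put $c=1/a$. For small $\eta$, the plant $c\hat h$ has norm at most $2R$ and is uniformly close to $g$. It is thus feasible in Step 2.

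By (4) and the choice of $\hat c$, $\|B_{\hat g}-B_g\|\le C\eta^\alpha$. Theorem 2 then gives $|\hat c-c|\,\|\hat h\|_{-1}\le C\eta^\alpha$. By (1), $\|\hat h\|_{-1}$ is bounded below, and the claim follows. ∎

## V. Data-Driven Estimation

We observe independent snapshots
$$z_j=(x_j,u_j),\qquad x_j^+=F_g(z_j)+\varepsilon_j,\qquad j=1,\dots,n.$$
The $z_j$ have a common density on $\mathbb X\times\mathbb U$ that is bounded above and away from zero. It need not be known. The $\varepsilon_j\sim N(0,\sigma^2I)$ are independent of the $z_j$, and $\sigma\ge0$ is fixed.

We use one standard fact. Consider a Lipschitz regression function on a bounded subset of $\mathbb R^p$, with bounded label variance. Averaging the labels over cubes of side $n^{-1/(p+2)}$ gives mean squared $L^2$ error $O(n^{-2/(p+2)})$ [16, Thm. 4.3]. The proof is unchanged for Hilbert-valued labels.

**Remark 2 (Consistency from bilinear statistics alone).** Suppose that $\sigma=0$ and that the inputs are drawn from $\rho$ independently of the states. Let $\phi$ be the canonical feature map of $H^s$. Then $\mathbb E[u_i\phi(x^+)\mid x]$ represents the functional $y\mapsto B_iy(x)$ and is Lipschitz in $x$. Averaging over cubes in $x$ alone gives $\mathbb E\|\widehat B-B_g\|^2\le Cn^{-2/(d+2)}$. For a nondegenerate pair, Proposition 1 turns this biased model into a consistent estimate of the plant.

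To reach the optimal rate, we refine the output of Algorithm 1 by regularized Gauss–Newton steps [17]. Each step is a kernel ridge regression whose kernel is integrated along simulated trajectories, as with occupation kernels [18]. Put
$$q=\frac{2s-1-d/2}{s+1}>1,\qquad K_*=\begin{cases}n^{1/(2s+2+d)},&\sigma>0,\\ (n/\log^2n)^{1/(d+2)},&\sigma=0.\end{cases}$$

**Algorithm 2: Learning the plant.**

*Input:* the data and $R,k,\rho$.

1. Set $\eta=n^{-1/(d+m+3)}$, $K_0=\eta^{-1/(s+1)}$ and $K_l=\min(K_{l-1}^q,K_*)$. Split the data evenly into $L+1$ batches, where $L=\lceil\log_q((s+1)(d+m+3))\rceil$.
2. On the first batch, average $x^+$ over cubes in $(x,u)$. Move each value to a nearest point of $\mathbb X$ and call the result $\widehat F$. Apply Algorithm 1 to $\widehat B_iy=\int u_i\,y(\widehat F)\rho\,du$ to obtain $\hat g$.
3. For $l=1,\dots,L$, take a fresh batch of size $n'$ and minimize over $h\in H^s$
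$$\frac1{n'}\sum_j\big|x_j^+-F_{\hat g}(z_j)-F'_{\hat g}[h-\hat g](z_j)\big|^2+K_l^{-2s-2}\|h\|_s^2 .$$
Replace $\hat g$ by the $L^2$ projection of the minimizer onto $\mathcal C_{2R}$.

*Return:* $\hat g$.

**Theorem 3 (Rates).** *Let $(g^*,\rho)$ be nondegenerate with degree $k$, and let $\|g^*\|_s<R$. There is an $H^s$ ball $\mathcal B$ around $g^*$ with the following property. For each $\delta>0$ there is $C$ such that, for all large $n$ and all $g\in\mathcal B$, with probability at least $1-\delta$,*
$$\|\hat g-g\|_0+\|F_{\hat g}-F_g\|_{L^2}\le C\begin{cases}n^{-s/(2s+2+d)},&\sigma>0,\\ (n^{-1}\log^2n)^{s/(d+2)},&\sigma=0.\end{cases}$$

*Proof:* We show by induction that iterate $l$ has $L^2$ error at most $CK_l^{-s}$. Each stage may fail with probability $\delta/(L+1)$. Since $K_L=K_*$, the theorem then follows from (4).

For $l=0$, we have $\|\widehat B-B_g\|\le C\|\widehat F-F_g\|_{L^2}\le\eta$ with probability tending to one. Proposition 1 applies.

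For the induction step, condition on the current $\hat g$. By (1), it is $C^3$-close to $g^*$ when $\mathcal B$ is small and $n$ is large, so (13) holds at $\hat g$. Write $K=K_l$, $\gamma=K^{-2s-2}$ and $T_zh=F'_{\hat g}[h](z)$. On $H^s$ define
$$\Gamma=\mathbb E\,T_z^*T_z+\gamma I,\qquad\widehat\Gamma=\frac1{n'}\sum_jT_{z_j}^*T_{z_j}+\gamma I .$$
By (13), $\|h\|_\Gamma^2:=\langle\Gamma h,h\rangle_s\ge c\|h\|_{-1}^2+\gamma\|h\|_s^2$. Hence (1) yields
$$\|h\|_0\le CK\|h\|_\Gamma,\qquad\|h\|_{C^0}\le CK^{1+d/2}\|h\|_\Gamma.\tag{14}$$

The operator Bernstein inequality [19] has the following consequence. If i.i.d. positive operators have trace at most $\Lambda\ge1$ and mean at most $I$, their sample mean is within $1/2$ of its expectation in norm, except with probability $C\Lambda e^{-cn'/\Lambda}$. Apply this to $\Gamma^{-1/2}T_z^*T_z\Gamma^{-1/2}$. Since $|T_zh|\le C\|h\|_{C^0}$, (14) allows $\Lambda=CK^{d+2}\le Cn/\log^2n$. Thus $\widehat\Gamma\ge\Gamma/2$ with probability tending to one.

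Let $Q=F_g-F_{\hat g}-F'_{\hat g}[g-\hat g]$. The minimizer $\check g$ satisfies
$$\check g-g=\widehat\Gamma^{-1}\Big(-\gamma g+\frac1{n'}\sum_jT_{z_j}^*Q(z_j)+\frac1{n'}\sum_jT_{z_j}^*\varepsilon_j\Big).$$
In the $\widehat\Gamma$ norm, the first term is at most $R\sqrt\gamma$. The second is at most the empirical root mean square of $Q$. By (3), (1) and the induction hypothesis,
$$\|Q\|_{L^2}\le C\|\hat g-g\|_0^{2-(1+d/2)/s}\le CK_{l-1}^{-q(s+1)}\le CK^{-s-1}.$$
By Markov's inequality and (14), these two terms have $L^2$ norm at most $CK^{-s}$ with the required probability.

Given the $z_j$, the third term has covariance at most $(\sigma^2/n')\widehat\Gamma^{-1}\le(2\sigma^2/n')\Gamma^{-1}$. By (14), its value at each point of $\mathbb X$ has variance at most $C\sigma^2K^{d+2}/n\le CK^{-2s}$. Integrate over $\mathbb X$ and apply Markov's inequality again. Finally, projection onto $\mathcal C_{2R}$ does not increase the error. ∎

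The algorithm is not given $g^*$ or $\mathcal B$. The ball only describes where the constants are uniform.

## VI. Lower Bounds

In this section $\mathcal B$ is any $H^s$ ball of strictly admissible plants. For $\chi\in C_c^\infty(\Omega)$, let $w^\xi$ be the tuple with drift $\chi(x)\cos(\xi\cdot x)e_1$ and zero control fields. Suppose that $\xi\cdot g^u\ge c|\xi|$ on the support of $\chi$, for the input $u$ under consideration. Two integrations by parts in (2) give, uniformly over such $g\in\mathcal B$,
$$F_g'[w^\xi]=\frac{\chi(F)\sin(\xi\cdot F)}{\xi\cdot g^u(F)}e_1-\frac{\chi(x)\sin(\xi\cdot x)}{\xi\cdot g^u(x)}D_xF\,e_1+O(|\xi|^{-2}).\tag{15}$$

### A. Arbitrary Estimators

**Theorem 4 (Optimality).** *If $\sigma>0$, there is $c>0$ such that, for all large $n$, every estimator satisfies*
$$\sup_{g\in\mathcal B}\ \mathbb P_g\big(\|\hat g-g\|_0\ge c\,n^{-s/(2s+2+d)}\big)\ge1/7 .$$

*Proof:* Let $g^*$ be the center of $\mathcal B$. By strict admissibility, there are a small ball in $\Omega$ near the boundary and a narrow cone around the inner normal on which $\xi\cdot g^u(x)\ge c|\xi|$. This holds for all $u$ and all $g$ uniformly close to $g^*$. Support $\chi$ in that ball, with $\chi=1$ on a cube.

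Put $K=n^{1/(2s+2+d)}$. Let $\Xi$ be the Fourier frequencies of the cube that lie in the cone and satisfy $K\le|\xi|\le2K$. Then $|\Xi|\asymp K^d$. For $\omega\in\{0,1\}^\Xi$, consider the plants
$$g^*+\epsilon K^{-s-d/2}\textstyle\sum_{\xi\in\Xi}\omega_\xi w^\xi .$$
For small $\epsilon$ they lie in $\mathcal B$ and satisfy the cone condition. By (15), changing one bit changes $F$ by at most $C\epsilon K^{-s-d/2-1}$ everywhere. The corresponding data laws have Kullback–Leibler divergence at most $C\epsilon^2/\sigma^2$, and hence total variation distance at most $1/2$ for small $\epsilon$.

By Assouad's lemma [20, Thm. 2.12], every estimate of $\omega$ then has expected Hamming error at least $|\Xi|/4$ for some $\omega$. That error is at least $|\Xi|/8$ with probability at least $1/7$. Apply this to the vertex nearest to $\hat g$. Orthogonality of the cosines on the cube converts the Hamming error into $\|\hat g-g\|_0\ge cK^{-s}$. ∎

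### B. Fixed Kernels

Each component of the one-step cKOR predictor lies in the span of $n$ kernel sections. This is true for every kernel and every regularizer, and it remains true after Nyström sketching. The next result is a width bound in the spirit of Barron's lower bound for fixed bases [21].

**Theorem 5 (Curse of input dimension).** *Suppose that $e_1\cdot\widehat F$ lies in a subspace $V\subset L^2(\mathbb X\times\mathbb U)$ of dimension at most $n$, which depends only on $z_1,\dots,z_n$ and on independent randomness. Then, for every $\sigma\ge0$,*
$$\sup_{g\in\mathcal B}\ \mathbb E_g\|\widehat F-F_g\|_{L^2}\ge c\,n^{-(s+1)/(d+m)},$$
*where $c>0$ does not depend on the estimator.*

*Proof:* Take a smooth $g$ in the interior of $\mathcal B$ and a point $x_0\in\Omega$ with $x_1:=F(x_0,0)\ne x_0$. Then $\xi_0:=g_0(x_1)\ne0$. Choose $\chi$ equal to one near $x_1$ and zero near $x_0$, with $\xi_0\cdot g_0>0$ on its support.

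For $\vartheta\in\mathbb R^m$, let $g(\vartheta)$ be the plant with fields $g^u+(\vartheta\cdot u)g_0$. Let $p=(\xi,\vartheta)$ range over a small ball around $(\xi_0,0)$, and put
$$D_p=e_1\cdot\big(F_{g(\vartheta)+\epsilon K^{-s}w^{K\xi}}-F_{g(\vartheta)}\big).$$
Both plants lie in $\mathcal B$ for small $\epsilon$ and all $K\ge1$. The remainder in (3) is $O(K^{1-2s})=O(K^{-s-2})$. By (15), for $z$ near $(x_0,0)$,
$$D_p(z)=\epsilon K^{-s-1}\big(a(z,p)\sin K\psi(z,p)+O(1/K)\big),$$
where $\psi=\xi\cdot F_{g(\vartheta)}(z)$ and $a$ is smooth and positive. At the center,
$$\partial_x\partial_\xi\psi=D_xF^\top,\qquad\partial_x\partial_\vartheta\psi=0,\qquad\partial_u\partial_\vartheta\psi=|\xi_0|^2I .$$
The mixed Hessian $\partial_z\partial_p\psi$ is therefore invertible. By Hörmander's theorem [22], integral operators with kernel $e^{\pm iK\psi}$ times a smooth amplitude of sufficiently small support have $L^2$ norm $O(K^{-(d+m)/2})$.

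Let $\zeta$ be a bump function near $(x_0,0)$, and put $\tau_p=\zeta a\sin K\psi$. Applying the norm bound to an orthonormal basis of $\zeta V$ gives
$$\int\|\operatorname{proj}_{\zeta V}\tau_p\|^2\,dp\le CnK^{-(d+m)} .$$
On the other hand, $\|\tau_p\|$ is bounded above and below for large $K$, because $\nabla_x\psi\ne0$. Take $K=C'n^{1/(d+m)}$ with $C'$ large. Then the average over $p$ of $\operatorname{dist}(D_p,V)$ is at least $cK^{-s-1}$, for every $V$.

This distance is at most the sum of the distances from $V$ of the two functions defining $D_p$. The law of $V$ does not depend on the plant, so taking expectations proves the claim. ∎

For noise-free data, as considered in [1], the exponent $s/(d+2)$ of Theorem 3 exceeds $(s+1)/(d+m)$ whenever $m\ge4$.

## VII. Conclusion

For generic plants and input densities in our setting, the time-discretization bias of a bilinear Koopman model is reversible at any fixed sampling period. Reversing it leads to an estimator whose exponent is independent of the number of inputs and optimal under Gaussian noise. The exponent of every fixed-kernel regression tends to zero as the number of inputs grows.

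The constants, the degree $k$ and the required sample size are not explicit, and they depend on the plant and on $m$. The initial states are assumed to be measured exactly, and the noise-free rate is not claimed to be optimal. The algorithms are stated in function space. We have not analyzed their discretization cost or tested them numerically.

## References

[1] P. Bevanda, B. Driessen, L. C. Iacob, S. Sosnowski, R. Tóth, and S. Hirche, "Nonparametric control Koopman operators," *IEEE Trans. Autom. Control*, 2026, arXiv:2405.07312.

[2] L. C. Iacob, R. Tóth, and M. Schoukens, "Koopman form of nonlinear systems with inputs," *Automatica*, vol. 162, 2024.

[3] S. Peitz, S. E. Otto, and C. W. Rowley, "Data-driven model predictive control using interpolated Koopman generators," *SIAM J. Appl. Dyn. Syst.*, vol. 19, 2020.

[4] F. Nüske, S. Peitz, F. Philipp, M. Schaller, and K. Worthmann, "Finite-data error bounds for Koopman-based prediction and control," *J. Nonlinear Sci.*, vol. 33, 2023.

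[5] R. Strässer et al., "An overview of Koopman-based control: From error bounds to closed-loop guarantees," arXiv:2509.02839.

[6] M. Lazar, "Koopman operator learning for predictive control via Khatri-Rao kernel regression," arXiv:2606.02938.

[7] J. Morris, X. Ye, and W. Tang, "Koopman modeling and stabilization of discrete-time nonlinear control systems: Bilinearity on a reproducing kernel Hilbert space," arXiv:2606.10344.

[8] A. Mauroy and J. Gonçalves, "Koopman-based lifting techniques for nonlinear systems identification," *IEEE Trans. Autom. Control*, vol. 65, 2020.

[9] Z. Zeng, Z. Yue, A. Mauroy, J. Gonçalves, and Y. Yuan, "A sampling theorem for exact identification of continuous-time nonlinear dynamical systems," arXiv:2204.14021.

[10] C. Schötz, "Nonparametric estimation of ordinary differential equations: Snake and stubble," arXiv:2407.14989.

[11] C. Schötz and M. Siebel, "Lower bounds for nonparametric estimation of ordinary differential equations," arXiv:2407.14993.

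[12] L. P. Hansen and J. A. Scheinkman, "Back to the future: Generating moment implications for continuous-time Markov processes," *Econometrica*, vol. 63, 1995.

[13] F. Golse, P.-L. Lions, B. Perthame, and R. Sentis, "Regularity of the moments of the solution of a transport equation," *J. Funct. Anal.*, vol. 76, 1988.

[14] P. Stefanov and G. Uhlmann, "Boundary rigidity and stability for generic simple metrics," *J. Amer. Math. Soc.*, vol. 18, 2005.

[15] B. Jakubczyk and E. D. Sontag, "Controllability of nonlinear discrete-time systems: A Lie-algebraic approach," *SIAM J. Control Optim.*, vol. 28, 1990.

[16] L. Györfi, M. Kohler, A. Krzyżak, and H. Walk, *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

[17] A. B. Bakushinskii, "The problem of the convergence of the iteratively regularized Gauss–Newton method," *Comput. Math. Math. Phys.*, vol. 32, 1992.

[18] J. A. Rosenfeld, B. P. Russo, R. Kamalapurkar, and T. T. Johnson, "The occupation kernel method for nonlinear system identification," *SIAM J. Control Optim.*, vol. 62, 2024.

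[19] S. Minsker, "On some extensions of Bernstein's inequality for self-adjoint operators," *Statist. Probab. Lett.*, vol. 127, 2017.

[20] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.

[21] A. R. Barron, "Universal approximation bounds for superpositions of a sigmoidal function," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

[22] L. Hörmander, "Oscillatory integrals and multipliers on $FL^p$," *Ark. Mat.*, vol. 11, 1973.

[23] C. Lobry, "Une propriété générique des couples de champs de vecteurs," *Czechoslovak Math. J.*, vol. 22, 1972.

[24] J. Palis and W. de Melo, *Geometric Theory of Dynamical Systems*. Springer, 1982.

[25] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*. Springer, 1983.

## Appendix

We prove that every nonempty $H^s$-open set $\mathcal O$ of strictly admissible plants contains a regular plant. Put
$$Y_t(x,u)=(D_x\Phi_t)^{-1}\partial_{u_1}\Phi_t=\int_0^t(D_x\Phi_\tau)^{-1}g_1(\Phi_\tau)\,d\tau .$$

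*Step 1: Accessibility.* We first find a plant in $\mathcal O$ with
$$\operatorname{span}\{Y_1(x,u):u\in\mathbb U\}=\mathbb R^d\quad\text{for all }x\in\mathbb X.\tag{16}$$
We use two classical results on closed manifolds. A residual set of pairs of smooth fields generates a Lie algebra of full rank at every point [23]. A residual set of smooth fields has only hyperbolic closed orbits (Kupka–Smale, [24, Ch. 3]).

Fix $2d+1$ distinct inputs $v_j=a_je_1$. Embedding $\mathbb X$ in a torus, we obtain a smooth $g\in\mathcal O$ such that $(g_0,g_1)$ has the first property and every $g^{v_j}$ has the second.

Fix $x$. At most one $g^{v_j}$ vanishes at $x$, so we keep $2d$ that do not. Each of their arcs $\Phi_{[0,1]}(x,v_j)$ has a subarc that misses all the others. Otherwise, by Baire's theorem, two of them would share a subarc. Then $g_0$, $g_1$ and all their brackets would be tangent to it, which is impossible since $d\ge2$.

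On this subarc of arc $j$, choose $x'$ different from $x$ and $F(x,v_j)$. Let $\chi\ge0$ be a bump at $x'$ whose support misses the other arcs. For $e\in\mathbb R^d$, perturb $(g_0,g_1)$ in the direction $(-a_j\chi e,\chi e)$. This leaves $g^{v_j}$ and all $Y_1(x,v_l)$ with $l\ne j$ unchanged. It changes $Y_1(x,v_j)$ by
$$\int_0^1\chi(\Phi_t)(D_x\Phi_t)^{-1}dt\;e .$$
As the bump shrinks, the normalized matrix tends to the sum of $(D_x\Phi_t)^{-1}$ over the visits to $x'$. With one visit, this sum is invertible. With $r>1$ visits, the first at time $t_0$, the orbit is closed and the sum is $(D_x\Phi_{t_0})^{-1}\sum_{l<r}\Pi^{-l}$, where $\Pi$ is the monodromy matrix. By hyperbolicity, $\Pi$ has no nontrivial root of unity as an eigenvalue. The sum is again invertible.

Thus $g\mapsto(Y_1(x,v_j))_j\in\mathbb R^{d\times2d}$ is a submersion along finitely many directions, and this persists for nearby $(g,x)$. Cover $\mathbb X$ by finitely many such neighborhoods and use all their directions as parameters. Rank-deficient $d\times2d$ matrices form a finite union of manifolds of codimension at least $d+1$. Since $x$ has dimension $d$, almost every small parameter gives (16).

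Condition (16) is open, and so is $g_0\wedge g_1\not\equiv0$, which follows from the Lie rank. Shrink $\mathcal O$ so that both hold throughout. For a polynomial plant in $\mathcal O$ and $\xi\neq0$, the function $u\mapsto\xi\cdot Y_1(x,u)$ is analytic and not identically zero. Hence every polynomial plant in $\mathcal O$ satisfies (A).

*Step 2: A first-order condition.* Polynomials are dense in $H^s$. Choose a polynomial $g\in\mathcal O$ minimizing $\dim\ker\mathcal N_g$, and let $h\in\ker\mathcal N_g$. We must show that $h\in\mathbb Rg$.

The tuple $h$ is smooth. To see this near a point $x$, use (7) to choose an interior word at which $w\mapsto F_w(x)$ is a submersion. In (10), replace $\rho$ successively by smooth bumps at the $d$ letters of this word. Composing the resulting identities $h=Sh$ expresses $h$ near $x$ as an integral of $h$ against a smooth kernel.

Let $b$ be a polynomial tuple. By minimality and (9), for small $\theta$ there is $h_\theta\in\ker\mathcal N_{g+\theta b}$ with $Ph_\theta=h$. Moreover,
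$$\|h-h_\theta\|_0\le C\|\mathcal N_{g+\theta b}h\|_{L^2}=O(\theta).$$
By Lemma 3, a weak limit $f$ of $(h-h_\theta)/\theta$ satisfies
$$\mathcal N_gf=D_xW\,h^u(x)-Dh^u(F)\,W,\qquad W=F_g'[b].\tag{17}$$
The range of $\mathcal N_g$ is closed. So (17) is solvable for every smooth $b$, real or complex, with $\|f\|_0\le C\|b\|_{C^1}$.

*Step 3: Oscillating perturbations.* Let $z_0=(x_0,v)$ be an interior point of $\mathbb X\times\mathbb U$. Assume that its trajectory is injective on $[0,1]$ and that $a:=g^v(x_0)$ and $g_1(x_0)$ are independent. We claim that $h^v(x_0)\in\mathbb Ra$.

Suppose not. At $z_0$ we have $Y_t=tg_1(x_0)+O(t^2)$. For small $t_0>0$, neither $Y_{t_0}$ nor $Y_{t_0}-Y_1$ lies in $\mathbb Ra$. Choose $p\perp a$ such that
$$p\cdot h^v(x_0),\qquad p\cdot Y_{t_0},\qquad p\cdot(Y_{t_0}-Y_1)$$
are all nonzero.

Put $x'=\Phi_{t_0}(z_0)$, and take a real quadratic $\varphi$ with $D_x\Phi_{t_0}^\top\nabla\varphi(x')=p$. Then $t_0$ is a critical point of $t\mapsto\varphi(\Phi_t(z_0))$. Choose the Hessian of $\varphi$ so that this critical point is nondegenerate. Let $b$ have drift $\chi e^{i\lambda\varphi}e_1$ and zero control fields, where $\chi$ is a narrow bump at $x'$.

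By injectivity, for $z$ near $z_0$ the integrand of (2) is supported near $t_0$, where its phase has exactly one critical point. Call the critical value $\psi(z)$. Then $\nabla_x\psi(z_0)=p$. Stationary phase with parameters [25, Sec. 7.7] shows that the right side of (17) equals
$$\lambda^{1/2}e^{i\lambda\psi}\big(A(z)+O(1/\lambda)\big).$$
Here $A$ is smooth, and $A(z_0)$ is $p\cdot h^v(x_0)$ times a nonzero vector. Let $\zeta\ge0$ be a narrow bump at $z_0$, and integrate (17) against $\zeta\bar Ae^{-i\lambda\psi}$. The right side has size $\lambda^{1/2}$.

The left side consists of $D_xF\,f^u(x)$ and $f^u(F)$. At $z_0$, the derivative of $\psi$ in $u_1$ is $p\cdot Y_{t_0}$ when $x$ is held fixed, and $p\cdot(Y_{t_0}-Y_1)$ when $F$ is held fixed. Both are nonzero. Integrate by parts twice in $u_1$, using the coordinates $(x,u)$ in the first term and $(F,u)$ in the second. No spatial derivative falls on $f$. The left side is therefore $O(\lambda^{-2}\|f\|_0)=O(\lambda^{-1})$. This contradiction proves the claim.

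*Step 4: Propagation.* Let $O$ be the interior of the set of $x\in\Omega$ at which $h^u(x)\wedge g^u(x)=0$ for all $u$. This expression is polynomial in $u$. So $x\in O$ as soon as it vanishes near $(x,u)$ for one interior $u$.

The open set $\Omega\setminus F(\mathbb X\times\mathbb U)$ is nonempty and contains no periodic points. Since $g$ is polynomial, it contains a point with $g_0\wedge g_1\ne0$. Step 3 applies near that point for inputs near zero, so $O\ne\emptyset$.

The matrix $D_xF$ carries $h^u(x)$ and $g^u(x)$ to $h^u(F)$ and $g^u(F)$. Hence, for $x\in\Omega$ and interior $u$, we have $x\in O$ if and only if $F(x,u)\in O$. Let $x\in\Omega$ lie in the closure of $O$, and take an interior word $w$ as in (7). For $\tilde x\in O$ near $x$, the implicit function theorem gives an interior word $\tilde w$ with $F_{\tilde w}(\tilde x)=F_w(x)$. Thus $x\in O$. By connectedness, $O=\Omega$.

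Now let $H,G$ be linear maps with $Hv\wedge Gv=0$ for all $v$ and $\operatorname{rank}G\ge2$. Off $\ker G$, write $Hv=c(v)Gv$. Whenever $Gv$ and $Gv'$ are independent, linearity gives $c(v)=c(v+v')=c(v')$. It follows that $H$ is a multiple of $G$.

Applying this to $H=h(x)$ and $G=g(x)$ gives $h=cg$ on the dense set where $g_0\wedge g_1\neq0$. By (16), $g$ vanishes nowhere. So $c=\langle h,g\rangle/|g|^2$ is smooth and $h=cg$ everywhere.

The equation $\mathcal N_gh=0$ now reads $(c(x)-c(F))\,g^u(F)=0$. If $g^u(F)=0$ then $F=x$, so $c(F(x,u))=c(x)$ in all cases. Differentiating in $x$ and $u_1$ gives $\nabla c(x)\cdot Y_1(x,u)=0$. By (16), $c$ is constant. This proves (B), so $g$ is regular. ∎
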